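# FORWARD LOGISTIC REGRESSION WITH MANY IRRELEVANT VARIABLES: THE EXCESS ERROR AND ITS CROSS-VALIDATION, JACKKNIFE, AND BOOTSTRAP ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

How badly does forward logistic regression overfit when it can choose among far more variables than there are patients, and which estimate of the excess error measures this correctly? We answer both questions for $n$ patients with a fixed number of real covariates and $p$ independent normal covariates unrelated to the outcome, where $p/n\to\infty$ and $\log p=o(n/\log n)$. The real covariates must not determine the outcome, but no logistic model is assumed.

Stop the selection after about $\tau n/(2\log(p/n))$ steps, for any fixed $\tau>0$ at which the fit is not yet perfect. We show that the fitted logits follow a nonlinear stochastic equation, which gives exact limits for the true and apparent errors. Leave-one-out cross-validation and the jackknife are then both consistent for the excess error. The proof does not require the selected model to be stable. The bootstrap is inconsistent in general. With no real covariates and a fair-coin outcome, the limiting fraction of the excess error that it recovers tends to $1/\sqrt2$ as $\tau\to0$, and equals $1/e$ when the number of steps is not capped.

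Key Words: Excess error, forward logistic regression, cross-validation, jackknife, bootstrap, relative entropy.

## I. Introduction

An investigator observes $n$ patients, picks out some of many recorded variables by forward logistic regression, and uses the fitted model to predict who will die. The proportion of mistakes on these same patients, the apparent error, tends to be smaller than the true error on a new patient. The difference is the excess error.

Gong (1982, 1986) compared three estimates of the excess error for such a rule, which Peter Gregory had used on hepatitis data; see also Efron (1983). In her simulations, with four or six variables, cross-validation and the jackknife gained little over making no correction, and the bootstrap did much better. The bootstrap correction has since become routine in medical statistics (Harrell, Lee and Mark 1996). Her evidence for this rule was numerical, because her theory needed smoothness conditions that variable selection does not provide.

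Later theory has not closed this gap. Exact high-dimensional limits are known for logistic models fitted by convex optimization, both for the fit (Sur and Candès 2019) and for resampling methods (Clarté et al. 2024; Park and Lee 2026). For forward selection there are screening properties and rates (Wang 2009; Ing and Lai 2011). Freedman (1983) studied screening of pure noise, and Fan and Zhou (2016) the best spurious fit by a small set of variables. Guarantees for leave-one-out rest on stability under deletion of a patient (Rogers and Wagner 1978; Kearns and Ron 1999) or on convexity (Rahnama Rad, Zhou and Maleki 2020). We know of no exact error limit, and no consistency proof for leave-one-out, for forward logistic regression whose excess error does not vanish.

We obtain both for Gregory's rule. Our setting has a fixed number of real covariates and $p$ irrelevant independent normal candidates, with $p/n\to\infty$ and $\log p=o(n/\log n)$. Measure time in units of $n/(2\log(p/n))$ steps.

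1. Until the fit becomes perfect, the whole path of the regression converges to the solution of one stochastic equation (Proposition 1).
2. At every fixed positive time before that, cross-validation and the jackknife are consistent for the excess error of the rule actually fitted (Proposition 2).
3. The bootstrap fits obey the same equation with Poisson weights. On pure noise, at small times and for the uncapped rule, the bootstrap misses a fixed fraction of the excess error (Proposition 3). There the ranking seen with few variables is reversed.

The proof of the first result counts entropy. Choosing a set of variables can distort the empirical distribution of the patients only by a limited relative entropy. Greedy selection spends all of it on correlation with the residuals, and the case of equality determines everything else. Entropy bounds for projections appear in Montanari and Zhou (2022), and the link between entropy and drift is Föllmer's (1985). We also use the independence of a greedy path from a variable not yet chosen, as in Tropp and Gilbert (2007).

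For the second result we show that, at almost every time, two leave-one-out runs either choose the same variables or do not even look at each other's variables. In both cases their test predictions decorrelate. The idea of bounding a correlation through the coordinates an algorithm reads is borrowed from Schramm and Steif (2010).

Chapter II gives definitions. Chapter III derives the limit under regularity conditions, and Chapter IV verifies them. Chapter V treats cross-validation and the jackknife, and Chapter VI the bootstrap. Chapter VII notes what remains open.

## II. Definitions

Patient $i$ has an outcome $y_i\in\{0,1\}$, a row $z_i$ of $d$ real covariates whose first entry is 1, and a row $x_i$ of $p$ candidates. The pairs $(z_i,y_i)$ are iid from a fixed distribution with

$$E|z|^2<\infty,\qquad E\,z'z\ \text{nonsingular},\qquad 0<P(y=1\mid z)<1\ \text{ a.s.}\tag{2.1}$$

The $x_{ij}$ are standard normal, independent of each other and of these pairs. Write $x^j\in\mathbb R^n$ for the column of candidate $j$. Throughout, (2.1) holds and $n\to\infty$ with

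$$p/n\to\infty,\qquad \log p=o(n/\log n).\tag{2.2}$$

Put
$$L=\log(p/n),\qquad a=\sqrt{2L},\qquad k(t)=\lfloor tn/a^2\rfloor .$$
Thus $k(t)\to\infty$ and $k(t)=o(n)$ for $t>0$. Let $\sigma(\lambda)=1/(1+e^{-\lambda})$ and $\ell(y,\lambda)=\log(1+e^\lambda)-y\lambda$. We write "avg" for $n^{-1}\sum_i$, $\|\cdot\|$ for the $L^2$ norm of a random variable, and $H(\cdot\,|\,\cdot)$ for relative entropy.

**The rule.** Fix a significance level $\alpha\in(0,1)$ and a cap $k_n$.

(A) Discard each candidate whose score test, in the model containing only it and a constant, is not significant.

(B) Start from the logistic model in $z$. At each step add the remaining candidate with the largest efficient score statistic, and refit by maximum likelihood. Stop if no statistic is significant, if the new model would have no unique mle, or after $k_n$ steps.

(C) Predict $y=1$ when the fitted logit is nonnegative.

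The rule is *uncapped* if $k_n=\infty$. We have forced $z$ into the model. Suppose instead that its nonconstant entries must compete, and that each is correlated with $y$ and has a nonzero coefficient in the population logistic fit. Then they pass (A) and enter first with probability tending to one. Indeed, at each of those steps one of them has a statistic of order $n$, against $O_P(\log p)$ for all the candidates. Our results therefore cover that version too.

**The estimates.** Let $q$ be the true error of the fitted rule, $\hat q_{\rm app}$ its apparent error, and $R=q-\hat q_{\rm app}$ its excess error. Let $Q_i^{(l)}$ indicate that patient $i$ is misclassified by the rule built without patient $l$. Let $Q_i^*$ be the same for the rule built from a bootstrap sample holding $W_i$ copies of patient $i$. All of (A)–(C) is repeated each time. Following Gong, define

$$\hat r_{\rm cross}=\operatorname{avg}Q_i^{(i)}-\hat q_{\rm app},\qquad 
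\hat r_{\rm jack}=\operatorname{avg}Q_i^{(i)}-\frac1{n^2}\sum_{i,l}Q_i^{(l)},\qquad 
\hat r_{\rm boot}=E_*\operatorname{avg}(1-W_i)Q_i^* ,$$

where $E_*$ averages over bootstrap samples.

**Runs.** A *run* is the uncapped procedure applied with weights $W_i$. Either the weights are bootstrap counts, or they are all 1 except for at most two zeros. Put $\xi_i=(z_i,y_i,W_i)$ and $\xi=(z,y,W)$. Here $W$ is independent of $(z,y)$; it is Poisson(1) in the first case and equal to 1 in the second.

After $k$ steps, let $\hat\theta_k=(\hat\gamma_k,\hat b_k)\in\mathbb R^d\times\mathbb R^p$ be the coefficients, and let $\lambda_i=z_i\hat\gamma_k+x_i\hat b_k$ be the logits. Write the vector of weighted residuals $W_i(y_i-\sigma(\lambda_i))$ as $\sqrt n\,\hat N_kU_k$, with $|U_k|=1$. Call $|U_k\cdot x^j|$ the *score* of column $j$. Its efficient score statistic is

$$\frac{n\hat N_k^2\,(U_k\cdot x^j)^2}{(x^j)'M_kx^j},\qquad M_k=V^{1/2}(I-\Pi)V^{1/2},\quad V=\operatorname{diag}(W_i\sigma'(\lambda_i)),\tag{2.3}$$

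where $\Pi$ projects onto $V^{1/2}$ times the current design. A column is *unchosen at step $k$* if the run makes $k$ steps without adding it.

Let $e_t\in\mathbb R^p$ equal $\pm a/\sqrt n$ on the first $k(t)$ columns chosen, and zero elsewhere. For the column $j$ added at step $k+1$, the sign is that of $U_k\cdot x^j$.

**The limit equation.** Let $B$ be a Brownian motion independent of $\xi$. A *solution* on $[0,T]$ has two parts. One is a continuous nonrandom path $\theta_t=(\gamma_t,\beta_t)\in\mathbb R^d\times L^2[0,T]$, with $\beta_t$ vanishing outside $[0,t]$. The other is an adapted process $\lambda_t$. They satisfy

$$\begin{gathered}
X_t=B_t+\int_0^tu_s\,ds,\qquad u_t=\frac{W\rho_t}{N_t},\qquad \rho_t=y-\sigma(\lambda_t),\qquad N_t=\|W\rho_t\|,\\
\lambda_t=z\gamma_t+\int_0^t\beta_t(s)\,dX_s,\qquad 
\theta_t\ \text{ minimizes }\ E\,W\ell\Big(y,\ z\gamma+\int_0^t\beta\,dX\Big).
\end{gathered}\tag{2.4}$$

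Write $D_t$ for the minimum. By convexity, the minimization is equivalent to the score equations.

Here $X_t$ stands for $x_ie_t$, the running sum of a typical patient's selected variables. Each new variable is noise plus a multiple of the patient's current residual, and the outcome is regressed on everything seen so far.

## III. The Asymptotic Path of Forward Logistic Regression

In this chapter the weighted data sets form a nonrandom sequence. We state the conditions and three lemmas, and then the general result.

A time has *level $m$* if it is a multiple of $2^{-m}$. Let $m_n$ be the least $m$ with $2^{-m}n/a^2\le1$. Every step is then $k(t)$ for some $t$ of level $m_n$. Constants $c,C$ may depend on the time horizon and on a bound $K$ for the coefficients.

**Regularity Conditions 1.** For times in any bounded interval, the following hold.

(a) The empirical distribution of the $\xi_i$ tends to the law $P_\xi$ of $\xi$. Also $\operatorname{avg}|z_i|^2$ and $\operatorname{avg}W_i^4$ are bounded.

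(b) $\operatorname{avg}(x_iv)^2\le C|v|^2$ for all $v$ with at most $k(t)$ nonzero entries.

(c) Let $v_1,\dots,v_g$ have bounded norms and be jointly supported on at most $k(t)$ coordinates. Suppose that along a subsequence their Gram matrix tends to $\Sigma$, and the empirical distribution of $(\xi_i,x_iv_1,\dots,x_iv_g)$ tends to $\nu$. Then $H(\nu\,|\,P_\xi\times N(0,\Sigma))\le t/2$.

(d) For each $\epsilon>0$ and large $n$, every unit vector $U$ has $|U\cdot x^j|\ge(1-\epsilon)a$ for at least $n$ columns that pass (A). Also $(x^j)'M_kx^j=\operatorname{tr}M_k+o(n)$, uniformly over $k$ and over $j$ unchosen at step $k$.

(e) Let $t$ have level $m\le m_n$, and let $J$ be a set of at most $k(t+2^{-m})-k(t)$ columns unchosen at step $k(t)$. Then
$$\sum_{j\in J}(U_{k(t)}\cdot x^j)^2\le Cn(1+m)2^{-m}.$$

(f) All but $o(n/a^2)$ columns are *tame*. Column $j$ is tame if
$$|(U_{k(t')}-U_{k(t)})\cdot x^j|\le2\sqrt{L+m}\ |U_{k(t')}-U_{k(t)}|$$
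whenever $t<t'$ are consecutive times of a level $m\le m_n$ and $j$ is unchosen at step $k(t')$.

**Lemma 1.** *Given $K$ and $T$, there is $c>0$ such that, for large $n$,*
$$\operatorname{avg}W_i\,\sigma'(z_i\gamma+x_ib)\,(z_i\tilde\gamma+x_i\tilde b)^2\ge c\,|(\tilde\gamma,\tilde b)|^2$$
*whenever $|(\gamma,b)|\le K$ and $b,\tilde b$ are jointly supported on at most $k(T)$ coordinates.*

*The same bound holds for expectations, with $(g,\tilde g)$ in place of $(x_ib,x_i\tilde b)$, under any law of $(\xi,g,\tilde g)$ that has marginal $P_\xi$ and entropy at most $T/2$ relative to $P_\xi\times N(0,\Sigma)$. Here $\Sigma$ is the Gram matrix of $b,\tilde b$, which may lie in any Hilbert space.*

**Proof.** Otherwise the left side tends to zero along a sequence with $|(\tilde\gamma,\tilde b)|=1$. Pass to a subsequence on which $\gamma,\tilde\gamma,\Sigma$ and the laws converge. The laws are tight by (b), or by the entropy bound. The limit law has finite relative entropy by (c), or by lower semicontinuity.

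By Fatou's lemma, $z\tilde\gamma+\tilde g=0$ almost surely on $\{W\ge1\}$. If $\tilde g$ has positive variance under $N(0,\Sigma)$, this contradicts absolute continuity. Otherwise $\tilde g=0$ and $|\tilde\gamma|=1$, which contradicts (2.1). ∎

Integrating along a segment, two such coefficient vectors of norm at most $K$, with logits $\lambda_i$ and $\tilde\lambda_i$, satisfy

$$c\,|\theta-\tilde\theta|^2\le\operatorname{avg}W_i\,(\sigma(\lambda_i)-\sigma(\tilde\lambda_i))(\lambda_i-\tilde\lambda_i).\tag{3.1}$$

Taking the direction of the constant term in Lemma 1, and using $\sigma'\le|y-\sigma|$, also gives $\operatorname{tr}V\ge cn$ and $\hat N_k\ge c$.

**Lemma 2.** *Fix $K$ and a horizon. There is $m_0$ such that the following holds for large $n$. Let $t$ have level $m\in[m_0,m_n]$, and suppose the run reaches step $k(t)$ with $|\hat\theta_{k(t)}|\le K$. Then it reaches step $k(t+2^{-m})$. For the steps $k$ in between,*

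$$|\hat\theta_k-\hat\theta_{k(t)}|+|\hat N_k-\hat N_{k(t)}|+|U_k-U_{k(t)}|\le C2^{-m/5}\le1.\tag{3.2}$$

*Each column added has score at least $(1-o(1))a$ when added, uniformly. Finally, for tame $j$ unchosen at step $k$,*

$$|(U_k-U_{k(t)})\cdot x^j|\le\delta_ma,\qquad\text{where }\delta_m\to0\text{ as }m\to\infty.\tag{3.3}$$

**Proof.** Add to the model any set $J$ as in (e). At $\hat\theta_{k(t)}$ the gradient of $\operatorname{avg}W_i\ell$ is zero in the old coordinates, and is $-\hat N_{k(t)}(U_{k(t)}\cdot x^j)/\sqrt n$ in the new ones. Its squared norm is therefore at most $C(1+m)2^{-m}$. The loss is strongly convex on the ball of radius $K+1$ by Lemma 1. So for large $m$ the enlarged model has a unique mle, within $C((1+m)2^{-m})^{1/2}$ of $\hat\theta_{k(t)}$.

For two fits, Cauchy–Schwarz with (a) and (b) gives
$$\operatorname{avg}W_i^2(\sigma(\lambda_i)-\sigma(\tilde\lambda_i))^2\le C\big(\operatorname{avg}(\lambda_i-\tilde\lambda_i)^2\big)^{1/2}\le C|\theta-\tilde\theta| .$$
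Since $\hat N_k\ge c$, this proves (3.2) for as long as the run continues.

At each such step $\operatorname{tr}V\ge cn$ and $\operatorname{tr}\Pi V\le((d+k)\sum W_i^2)^{1/2}=o(n)$. By (d), the denominators in (2.3) are of order $n$ and agree up to a factor $1+o(1)$. By (d) again, some remaining candidate has score at least $(1-o(1))a$. Hence so does the best one, and its statistic tends to infinity. The run therefore does not stop.

For (3.3), write $k=k(t')$ with $t'\in[t,t+2^{-m}]$ of level $m_n$. Go from $t$ to $t'$ by the binary expansion of $t'-t$, using at most one increment of each level $m'\ge m$. Apply (f) and (3.2), with $K+1$ in place of $K$, to each increment. The total is at most $\sum_{m'\ge m}C2^{-m'/5}\sqrt{L+m'}\le\delta_ma$. ∎

The fit might use combinations of the chosen columns that the running sums $x_ie_t$ do not capture. To allow for this, let $G$ be an isonormal Gaussian process on a separable Hilbert space $\mathcal K$, independent of $(\xi,B)$ and known at time zero. An *extended solution* is defined as in (2.4), except that $\theta_t$ has a further component $\zeta_t\in\mathcal K$, the logit has a further term $G(\zeta_t)$, and the minimization also runs over $\zeta\in\mathcal K$.

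Once $(\theta_t,N_t)$ is given, $\lambda$ solves a Volterra equation with square-integrable kernel and Lipschitz constant $CW$. Picard iteration, conditionally on $W$, shows that $\lambda$ is a uniquely determined adapted function of $(\xi,G,B)$.

**Lemma 3.** *There is at most one extended solution on $[0,T]$, and it has $\zeta_t\equiv0$. Its loss $D_t$ is continuous and strictly decreasing. For $0\le s<t\le T$ with $t-s$ small,*

$$\int_s^t\beta_t^2\le C(t-s),\qquad\int_s^t|\beta_t|\ge c(t-s).\tag{3.4}$$

The proof is in the Appendix.

**Proposition 1.** *For each of the two laws of $W$ there is $\tau_W\in(0,\infty]$ such that (2.4) has a unique solution on $[0,\tau_W)$, and $D_t\downarrow0$ as $t\uparrow\tau_W$.*

*Assume Regularity Conditions 1, and let $ka^2/n\to t<\tau_W$. Then the run reaches step $k$ for large $n$, and*
$$\hat\gamma_k\to\gamma_t,\qquad|\hat b_k|\to|\beta_t|,\qquad \hat b_k\cdot e_s\to\int_0^s\beta_t\quad(s<\tau_W).$$
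*The empirical distribution of $(\xi_i,\lambda_i)$ tends to the law of $(\xi,\lambda_t)$, and $\operatorname{avg}W_i\ell(y_i,\lambda_i)\to D_t$.*

**Proof.** First suppose that $T$ is dyadic and that the run reaches step $k(T)$ with $|\hat\theta_k|\le K$ throughout. We prove the convergence on $[0,T]$.

*Passing to a limit.* Take a subsequence along which the following converge, with $t$ ranging over dyadic times:

- $\hat\gamma_{k(t)}$ and $\hat N_{k(t)}$;
- all inner products among the $e_t$ and the $\hat b_{k(t)}$;
- the joint empirical distribution of $\xi_i$ and all the $x_ie_t$ and $x_i\hat b_{k(t)}$, with limit $\nu$.

The $e_t$ have orthogonal increments and $|e_t|^2\to t$. Also $\hat b_{k(t)}$ is orthogonal to the increments after $t$. The limiting inner products are therefore those of vectors $1_{[0,t]}$ and $\beta_t+\zeta_t$ in $L^2[0,T]\oplus\mathcal K$, where $\beta_t$ vanishes outside $[0,t]$ and the $\zeta_t$ span $\mathcal K$. By (3.2), the limits $\theta_t=(\gamma_t,\beta_t,\zeta_t)$ and $N_t\ge c$ extend to Hölder continuous functions on $[0,T]$.

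Let $P$ be the law of the coordinates $\xi$, $X_t$ and $\int\beta_t\,dX+G(\zeta_t)$ when $\xi,X,G$ are independent and $X$ is a Brownian motion. Applying (c) to every finite set of coordinates gives

$$H(\nu\,|\,P)\le T/2.\tag{3.5}$$

Define $\lambda_t=z\gamma_t+\int\beta_t\,dX+G(\zeta_t)$ and $u_t=W(y-\sigma(\lambda_t))/N_t$. Then $|u_t|\le CW$, and $u$ is adapted to the filtration $\mathcal G_t=\sigma(\xi,G,X_s:s\le t)$. By (a) and (b), the variables $W_i^2$, $W_iz_i$ and $W_i\,x_iv$, for sparse bounded $v$, are uniformly integrable. So all the empirical means used below pass to the limit. In particular $E_\nu u_t^2=1$.

*The entropy is used up.* Divide $[0,T]$ into intervals $[t,t+h]$ with $h=2^{-m}$. Before the limit,
$$\operatorname{avg}\big(\sqrt n\,U_{k(t),i}\big)\,x_i(e_{t+h}-e_t)=\frac an\sum_j\pm\,U_{k(t)}\cdot x^j,$$
where the sum is over the columns added in the interval, with their signs in $e$. By Lemma 2, each tame column contributes at least $(1-\delta_m-o(1))a$ to the sum. By (e), (f) and Cauchy–Schwarz, the other columns contribute $o(n/a)$ in all. Hence

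$$E_\nu\sum_tu_t(X_{t+h}-X_t)\ge(1-\delta_m)T.\tag{3.6}$$

The function
$$Z_m=\exp\sum_t\Big\{u_t(X_{t+h}-X_t)-\tfrac12u_t^2h\Big\}$$
is a probability density relative to $P$. By (3.5) and (3.6),
$$H(\nu\,|\,Z_mP)=H(\nu\,|\,P)-E_\nu\log Z_m\le\tfrac T2-(1-\delta_m)T+\tfrac T2=\delta_mT .$$

Now $Z_m$ tends in $P$-probability to $Z=\exp(\int u\,dX-\frac12\int u^2)$. This limit has mean one, because $u$ is bounded given $W$. Scheffé's lemma and Pinsker's inequality give $\nu=ZP$. By Girsanov's theorem, $B=X-\int u$ is under $\nu$ a Brownian motion independent of $(\xi,G)$, and the law of $(\xi,G)$ is unchanged.

*The score equations.* The sample score equations pass to the limit, first for dyadic $t$ and then for all $t$ by continuity. They say that $W\rho_t$ is orthogonal to $z$, and to $X_s$ and $\lambda_s$ for $s\le t$. It is therefore also orthogonal to $G(\zeta_s)$ for $s\le t$.

If $\zeta$ is orthogonal to all these $\zeta_s$, then $G(\zeta)$ is independent of $W\rho_t$ under $\nu$, because the density of $\nu$ on $\mathcal G_t$ does not involve it. So the score vanishes on all of $\mathcal K$, and we have an extended solution. By Lemma 3 it is the unique solution and $\zeta=0$. Thus the whole sequence converges, and (3.2) extends the convergence from dyadic times to all times.

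*Continuation.* By (2.1), the fit on $z$ alone converges to the unique population minimizer. Lemma 2 and the argument above then give a solution on some interval. (Chapter IV shows that sequences satisfying the conditions exist.) Let $\tau_W$ be the supremum of the lengths of such intervals.

Suppose the solution has norm at most $K-1$ on a bounded interval $[0,T)$. Convergence up to a time $t<T$ of level $m_0$ gives $|\hat\theta_{k(t)}|\le K$ for large $n$. Lemma 2 then bounds the run up to time $t+2^{-m_0}$, and so it converges to a solution up to that time. Finitely many repetitions carry both the convergence and the solution beyond $T$.

This proves the convergence for all $t<\tau_W$. It also shows that $\theta_t$ is unbounded if $\tau_W<\infty$. The Appendix deduces that $D_t\downarrow0$. ∎

## IV. Checking Regularity Conditions

We show that, under (2.1) and (2.2), each condition follows from countably many statements holding with probability tending to one. Every subsequence then has a further subsequence along which Regularity Conditions 1 hold almost surely. Consequently all the limits in Proposition 1 hold in probability.

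Condition (a) is the law of large numbers, together with the Poisson approximation to multinomial counts. We may also assume $\max W_i\le\log n$. From here on we condition on the $\xi_i$.

**Conditions (b) and (c).** The number of supports of size $k=k(t)$ is at most
$$(ep/k)^k=\exp\{n(t/2+o(1))\}.$$
The norm of an $n\times k$ Gaussian matrix exceeds $\sqrt n+\sqrt k+s$ with probability at most $e^{-s^2/2}$. A union bound gives (b).

For (c), fix a bounded Lipschitz function $\psi$ and vectors $v=(v_1,\dots,v_g)$ with Gram matrix $\Sigma$. Put
$$A(v)=\operatorname{avg}\Big\{\psi(\xi_i,x_iv)-\log\int e^{\psi(\xi_i,\cdot)}\,dN(0,\Sigma)\Big\}.$$
Then $Ee^{nA(v)}=1$, so $P\{A(v)>t/2+\epsilon\}\le e^{-n(t/2+\epsilon)}$.

On each support, a net of fixed mesh for a bounded set of $v$ has $e^{O(k)}=e^{o(n)}$ points. By (b), $A$ is Lipschitz there with a bounded constant. Hence $\sup_vA(v)\le t/2+o_P(1)$.

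In the limit, Jensen's inequality gives $E_\nu\psi-\log Ee^\psi\le t/2$, where the second expectation is under $P_\xi\times N(0,\Sigma)$. Let $\psi$ range over a countable set dense in $C_0$. The supremum of the left side is then the relative entropy, which proves (c).

**Deleting a column.** If $j$ is unchosen at step $k$, then the run with column $j$ deleted makes the same first $k$ steps. On this event, $U_0,\dots,U_k$ and $M_k$ coincide with quantities independent of $x^j$. We use this for the remaining conditions.

**Condition (d).** For nonnegative definite $M$ and standard normal $x$,
$$P\big\{|x'Mx-\operatorname{tr}M|>2\sqrt{s\operatorname{tr}M^2}+2s\|M\|_{\rm op}\big\}\le2e^{-s}$$
(Laurent and Massart 2000). Here $\operatorname{tr}M_k^2\le Cn$ and $\|M_k\|_{\rm op}\le\log n$. Take $s=3\log p$ and sum over $j$ and $k$. By (2.2), this gives the second half of (d). The same inequality gives $\sum_iW_ix_{ij}^2\le2\sum_iW_i$ for all $j$.

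Let $\bar U$ be the unit vector along $(W_i(y_i-\bar y))$, where $\bar y$ is the weighted mean. Since $W_i^2\ge W_i$, the statistic in (A) is then at least $(\bar U\cdot x^j)^2/2$. So column $j$ passes (A) if $|\bar U\cdot x^j|$ exceeds a constant.

Fix a unit vector $U^0$ and $0<\epsilon<1$. For centered jointly normal $Z_1,Z_2$, the events $\{|Z_1|>c_1\}$ and $\{|Z_2|>c_2\}$ are nonnegatively correlated (Šidák 1967). So each column, independently, exceeds that constant and has $|U^0\cdot x^j|\ge(1-\epsilon)a+1$ with probability at least $ce^{-(1-\epsilon)L}$. Fewer than $2n$ columns do so with probability at most $\exp(-cne^{\epsilon L})$.

This bound survives a union over a net of the sphere with mesh $e^{-L/2}/2$, which has $e^{O(nL)}$ points. The data matrix has norm at most $2\sqrt p$ with probability tending to one. So if $U$ is within that mesh of $U^0$, at most $n$ columns have $|(U-U^0)\cdot x^j|>1$. This proves the first half of (d).

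**Condition (e).** The sum of $\exp\{(U_k\cdot x^j)^2/4\}$ over unchosen $j$ has mean at most $\sqrt2\,p$. By Markov's inequality, with probability $1-O(e^{-L})$ this sum is at most $4^mpe^L$ at every step $k(t)$ with $t$ of level $m$, for all $m$.

A set $J$ in (e) can be enlarged to size $w=\lfloor3\cdot2^{-m}n/a^2\rfloor$. Jensen's inequality then gives
$$\sum_{j\in J}(U_{k(t)}\cdot x^j)^2\le4w\log(4^mpe^L/w)\le Cw(L+m),$$
which is (e).

**Condition (f).** A given column fails to be tame with probability at most $\sum_mC2^me^{-2(L+m)}\le Ce^{-2L}$. The expected number of such columns is at most $Cne^{-L}=o(n/a^2)$. ∎

Write $\tau_1$ for $\tau_W$ when $W\equiv1$, and $\tau_*$ when $W$ is Poisson. For $\tau>0$, (3.4) gives $|\beta_\tau|>0$. Then $\lambda_\tau$ has no atoms, since $\nu\ll P$. We obtain the following.

**Corollary 1.** *Let $k_na^2/n\to\tau\in(0,\tau_1)$, and take the solution with $W\equiv1$. Then, in probability,*
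$$q\to q(\tau)=P\big\{y\ne1(z\gamma_\tau+|\beta_\tau|Z\ge0)\big\},\qquad 
\hat q_{\rm app}\to q_{\rm app}(\tau)=P\big\{y\ne1(\lambda_\tau\ge0)\big\},$$
*where $Z$ is an independent standard normal variable. Hence $R\to r(\tau)=q(\tau)-q_{\rm app}(\tau)$.*

Since $q_{\rm app}(\tau)\le D_\tau/\log2$, the apparent error falls to zero as $\tau\uparrow\tau_1$. The true error remains at least the Bayes error, which is positive by (2.1).

## V. The Performance of Cross-Validation and the Jackknife

Corollary 1 shows that cross-validation is asymptotically unbiased. The difficulty is its variance. Patient 2 helps to select the model that is tested on patient 1, and conversely, and one patient might change the selection completely.

Fix $\tau\in(0,\tau_1)$ and a dyadic $T\in(\tau,\tau_1)$. Let run 1 omit patient 1 and run 2 omit patient 2. Follow both for $k(T)$ steps, and distinguish them by superscripts.

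The entries of $U_k$ are now $O(n^{-1/2})$, and those of $x_1,x_2$ are uniformly $O_P(\sqrt{\log p})$. With Lemma 2, this gives a nonrandom $\eta_n\to0$ such that, with probability tending to one:

- every column added has score at least $(1-\eta_n)a$;
- patients 1 and 2 contribute at most $\eta_na$ to any score.

Say that a run *opens* an unchosen column once $|\sum_{i\ge3}U_{k,i}x_{ij}|\ge(1-2\eta_n)a$. Restrict each run to choose among the columns it has opened. With probability tending to one this changes nothing, so we may pass freely between the restricted and the original runs. Restricted run 2 never reads $x_2$, and it reads $x_{1j}$ only after opening column $j$. The symmetric statement holds for run 1.

Call a column *near* at step $k$ if it is unchosen and has score at least $(1-3\eta_n)a$. On the event above, a column is near when it is opened and when it is added.

**Lemma 4.** *Let $\epsilon>0$ and $l,l'\in\{1,2\}$. Consider the columns that are near for run $l$ at some step $k$ and near for run $l'$ at some step $k'$, where*
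$$|\hat\theta^l_k-\hat\theta^{l'}_{k'}|\ge\epsilon\qquad\text{or}\qquad|k-k'|\ge\epsilon n/a^2 .$$
*Their number is $o_P(n/a^2)$.*

**Proof.** The losses of both runs converge uniformly to the strictly decreasing function $D_t$, and the loss is Lipschitz in $\theta$ by (a) and (b). So the second alternative implies the first with a smaller $\epsilon$.

Round $k$ and $k'$ down to times of a fixed large level $m$. By (3.2), the rounded fits $\theta,\tilde\theta$ differ by at least $\epsilon/2$. Let $\lambda_i,\rho_i,U$ and $\tilde\lambda_i,\tilde\rho_i,\tilde U$ be their logits, residuals and unit residual vectors.

The score equations say $U\cdot\lambda=\tilde U\cdot\tilde\lambda=0$. Patients 1 and 2 contribute $O(n^{-1/2})$ to the averages below. So by (3.1), with horizon $2T$,
$$c\epsilon^2\le\operatorname{avg}(\rho_i-\tilde\rho_i)(\tilde\lambda_i-\lambda_i)
=\operatorname{avg}(\rho_i\tilde\lambda_i+\tilde\rho_i\lambda_i)+o(1)\le C|U-\tilde U|+o(1).$$
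Also $U\cdot\tilde U\ge0$, because the sign of a residual is determined by $y_i$. Hence $|U\pm\tilde U|\le2-c'$ for both signs, with $c'>0$ not depending on $m$.

Suppose a column of the kind described is tame for both runs. By (3.3), for one choice of sign,
$$|(U\pm\tilde U)\cdot x^j|\ge2(1-\delta_m-o(1))a>(1+c'')\,a\,|U\pm\tilde U|,$$
where $c''>0$ if $m$ is large. There are finitely many pairs of rounded times. For each pair, deleting column $j$ as in Chapter IV bounds the expected number of such unchosen columns by $Cpe^{-(1+c'')^2L}=o(n/a^2)$. Condition (f) disposes of the columns that are not tame. ∎

Let $O$ be the set of all columns opened by run 2. Write $v1_O$ for the vector $v$ with its entries outside $O$ set to zero.

**Lemma 5.** *Every subsequence has a further subsequence along which*
$$\big(e^1_t\cdot e^2_t,\ |e^1_t1_O|^2\big)\ \Longrightarrow\ \Big(\int_0^t\omega,\ \int_0^t\kappa\Big)$$
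*as processes on $[0,T]$. Almost surely, for almost every $t$, either $\omega(t)=\kappa(t)=0$ or $\omega(t)=\kappa(t)=1$.*

**Proof.** Both processes are Lipschitz up to $o(1)$, so subsequential limits exist and are absolutely continuous. By Lemma 4, almost all the columns added by both runs are added at asymptotically equal times. Thus $e^1_s\cdot e^2_t\Rightarrow\int_0^{s\wedge t}\omega$, and $|\omega|\le\kappa\le1$.

By Proposition 1, $|\hat b^l_{k(t)}-\int f\,de^l|\to|\beta_t-f|$ for every step function $f$. Together with (3.2), this gives, jointly with the limits above and uniformly in $t$,
$$|\hat\theta^1_{k(t)}-\hat\theta^2_{k(t)}|^2\ \Longrightarrow\ F(t)=2\int_0^t\beta_t(s)^2\,(1-\omega(s))\,ds .$$

Consider the columns added by run 1 and opened by run 2. By Lemma 4 and (3.2), all but $o_P(n/a^2)$ of them are added at a time when the two fits are within any given distance of each other. Hence $\int F\kappa=0$. So $\omega=\kappa=0$ almost everywhere on $\{F>0\}$.

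It remains to show that $A=\{t:F(t)=0,\ \omega(t)<1\}$ is a null set. For $t\in A$, the function $\beta_t$ vanishes almost everywhere on $A$. If $t$ is also a density point of $A$, then Cauchy–Schwarz and the first half of (3.4) give $\int_{t-h}^t|\beta_t|=o(h)$. This contradicts the second half of (3.4). ∎

**Proposition 2.** *Assume (2.1) and (2.2), and let $k_na^2/n\to\tau\in(0,\tau_1)$. Then*
$$E(\hat r_{\rm cross}-R)^2\to0,\qquad E(\hat r_{\rm jack}-R)^2\to0 .$$

**Proof.** Let $\mathcal C$ be all the data except the rows $x_1$ and $x_2$. We show that the two test values $x_1\hat b^1_{k_n}$ and $x_2\hat b^2_{k_n}$ are asymptotically independent $N(0,|\beta_\tau|^2)$ variables, conditionally on $\mathcal C$. It is enough to do so along a subsequence as in Lemma 5.

We use Wald's identity in the following form. If independent standard normal variables are read one at a time, adaptively, and $J$ is the set read, then for fixed $v$,

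$$E\Big(\sum_{j\in J}v_jx_j\Big)^2=E|v1_J|^2.\tag{5.1}$$

*Martingale differences.* Divide $[0,T]$ into intervals $[t,t+h]$ with $h=2^{-m}$, and put $\Delta^l_t=e^l_{t+h}-e^l_t$. Let $O_t$ be the set of columns opened by either run in making its first $k(t)$ steps. Let $\mathcal F_t$ be generated by $\mathcal C$, by $O_t$, and by the entries of $x_1$ and $x_2$ in $O_t$. Given $\mathcal F_t$, the other entries of these two rows are independent standard normal variables.

Let $v^l_t$ be $\Delta^l_t$ with its entries in $O_t$ removed, and put $S^l_t=x_lv^l_t$. A column in the removed part was opened by time $t$ and added after it. By Lemma 4, $E|\Delta^l_t1_{O_t}|^2\to0$. Applying (5.1) conditionally on $\mathcal C$ and the other row gives

$$E(x_l\Delta^l_t-S^l_t)^2\to0,\qquad E\big||v_t^l|^2-h\big|\to0.\tag{5.2}$$

The variable $S^l_t$ is $\mathcal F_{t+h}$-measurable. Given $\mathcal F_t$ and the other row, it is $N(0,|v^l_t|^2)$.

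*The cross term.* Condition on $\mathcal F_t$ and drop the subscript $t$ from $v$, $S$ and $\Delta$. Then $v^1$ is a function of $x_2$, while $v^2$ and $O$ are functions of $x_1$. Let $\bar v=Ev^1$, and split
$$S^1=x_1\bar v+x_1\big((v^1-\bar v)1_{O^c}\big)+x_1\big((v^1-\bar v)1_O\big).$$

The first term is uncorrelated with $S^2$, since $S^2$ has mean zero given $x_1$. The second is also uncorrelated with $S^2$. Indeed, $S^2$ is determined by $x_2$ and the entries of $x_1$ that run 2 has read, and the unread entries still have mean zero.

By (5.1), the third term has mean square
$$\sum_j\operatorname{Var}(v^1_j)\,P(j\in O)\ \le\ E\big|(v^1-\chi v^2)1_O\big|^2$$
for any constant $\chi$. The inequality holds because $\chi v^2_j$ is a constant given $x_1$, and $v^1$ is independent of $x_1$.

We may take $\chi$ to be $\chi_t=\Delta^1_{t-h}\cdot\Delta^2_{t-h}/h$, which is $\mathcal F_t$-measurable, with $\chi_0=0$. Removing the conditioning and using Cauchy–Schwarz,

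$$\sum_tE\big|E(S^1_tS^2_t\mid\mathcal F_t)\big|\le C\sqrt{\mathcal E_{n,h}},\qquad 
\mathcal E_{n,h}=E\sum_t\big|(\Delta^1_t-\chi_t\Delta^2_t)1_O\big|^2.\tag{5.3}$$

Since $\Delta^2_t$ is supported in $O$, the summand in $\mathcal E_{n,h}$ equals
$$|\Delta^1_t1_O|^2-2\chi_t\,\Delta^1_t\cdot\Delta^2_t+\chi_t^2|\Delta^2_t|^2 .$$
By Lemma 5, $\mathcal E_{n,h}\to E\int_0^T(\kappa-2\omega_h\omega+\omega_h^2)$, where $\omega_h$ is the average of $\omega$ over the preceding interval. As $h\to0$ we have $\omega_h\to\omega$ in $L^2$. Therefore

$$\lim_{h\to0}\lim_{n\to\infty}\mathcal E_{n,h}=E\int_0^T(\kappa-\omega^2)=0.\tag{5.4}$$

*Joint normality.* Fix a dyadic step function $f$ and real numbers $s_1,s_2$. Put $Y_t=f(t)(s_1S^1_t+s_2S^2_t)$. It has conditional mean zero given $\mathcal F_t$, and $E|Y_t|^3\le Ch^{3/2}$. Taylor expansion with (5.2) and (5.3) gives
$$\sum_tE\Big|E(e^{iY_t}\mid\mathcal F_t)-e^{-(s_1^2+s_2^2)f(t)^2h/2}\Big|\le C\sqrt h+C\sqrt{\mathcal E_{n,h}}+o(1).$$
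By telescoping, the same bound holds for
$$E\Big|E(e^{i\sum Y_t}\mid\mathcal C)-e^{-(s_1^2+s_2^2)|f|^2/2}\Big| .$$

Let $n\to\infty$ and then $h\to0$. By (5.2) and (5.4), the variables $x_l\int f\,de^l$, $l=1,2$, are asymptotically independent $N(0,|f|^2)$ given $\mathcal C$.

Given run $l$, the difference $x_l(\hat b^l_{k_n}-\int f\,de^l)$ is centered normal, with variance tending in probability to $|\beta_\tau-f|^2$. Letting $f\to\beta_\tau$ proves the claim.

*Conclusion.* The pairs $(z_1,y_1)$ and $(z_2,y_2)$ are independent and belong to $\mathcal C$, and $\hat\gamma^l_{k_n}\to\gamma_\tau$. Hence $EQ^{(1)}_1\to q(\tau)$ and $EQ^{(1)}_1Q^{(2)}_2\to q(\tau)^2$. By exchangeability, $\operatorname{avg}Q_i^{(i)}\to q(\tau)$ in mean square.

Proposition 1 for run 1 gives $\operatorname{avg}Q_i^{(1)}\to q_{\rm app}(\tau)$ in mean square. By exchangeability, so does $n^{-2}\sum_{i,l}Q_i^{(l)}$. Corollary 1 finishes the proof. ∎

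## VI. The Performance of the Bootstrap

Call the data *pure noise* if $z\equiv1$ and $y$ is a fair coin.

**Proposition 3.** *Assume (2.1) and (2.2).*

*(i) If $k_na^2/n\to\tau\in(0,\tau_*)$, then in probability*
$$\hat r_{\rm boot}\to r_{\rm boot}(\tau)=E\big[(1-W)\,1\{y\ne1(\lambda_\tau\ge0)\}\big],$$
*computed from the solution of (2.4) with Poisson weights.*

*(ii) For pure noise, as $\tau\to0$,*
$$r(\tau)\sim\sqrt{\tau/2\pi},\qquad r_{\rm boot}(\tau)\sim\sqrt{\tau/4\pi}.$$

*(iii) For the uncapped rule, $\hat q_{\rm app}\to0$ in probability and $\hat r_{\rm boot}=e^{-1}E_*q^*+o_P(1)$, where $q^*$ is the true error of a bootstrap fit. For pure noise, $R\to1/2$ and $\hat r_{\rm boot}\to1/(2e)$ in probability.*

**Proof.** (i) By Proposition 1, $\operatorname{avg}(1-W_i)Q_i^*$ tends in probability to the stated limit. It is bounded by 1 in absolute value, so its conditional mean converges too.

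(ii) Put $\tilde y=2y-1$ and $\mu=\|W\|$, so that $\mu$ is $1$ or $\sqrt2$. The symmetry $(y,B)\mapsto(1-y,-B)$ and uniqueness give $\gamma_t=0$. Below, random $O(\cdot)$ terms are bounded in $L^4$ given $W$, up to a polynomial in $W$.

By (3.4), $|\beta_t|=O(\sqrt t)$. Hence
$$\lambda_t=\int\beta_t\,dB+O(t),\qquad \rho_t=\tfrac12\tilde y-\tfrac14\int\beta_t\,dB+O(t),\qquad u_t=\tilde yW/\mu+O(\sqrt t).$$
For a unit vector $f\in L^2[0,t]$, the score equation $E[W\rho_t\int f\,dX]=0$ becomes
$$\frac\mu2\int_0^tf-\frac14\int_0^tf\beta_t=O(t),$$
uniformly in $f$. Thus $|\beta_t-2\mu1_{[0,t]}|=O(t)$, and so $\int\beta_t/|\beta_t|=\sqrt t+O(t)$. It follows that
$$\tilde y\lambda_t/|\beta_t|=Z+\sqrt t\,W/\mu+O(t),$$
where $Z=\tilde y\int\beta_t\,dB/|\beta_t|$ is standard normal and independent of $W$.

By Chebyshev's inequality, the remainder exceeds $t^{2/3}$ with probability $O(t^{2/3})$. So the probability of misclassification given $W$ is
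$$\frac12-\frac W\mu\sqrt{\frac t{2\pi}}+O(t^{2/3}).$$
The true error is $1/2$, so taking $W\equiv1$ gives $r(\tau)$. For Poisson weights, $E(1-W)=0$ and $EW(W-1)=1$, which gives $r_{\rm boot}(\tau)$.

(iii) For each $t<\tau_W$, the uncapped run passes step $k(t)$ with probability tending to one, and its loss can only decrease afterward. Since $D_t\downarrow0$, its final loss tends to zero. A misclassified patient has $\ell\ge\log2$, so the weighted apparent error tends to zero as well. This holds for the original run and for a bootstrap run.

Hence
$$\operatorname{avg}(1-W_i)Q_i^*=\operatorname{avg}1(W_i=0)\,Q_i^*+o_P(1).$$
The patients with $W_i=0$ form a fraction $e^{-1}+o_P(1)$ of the sample, and they are an independent test set for the bootstrap fit. The average therefore equals $e^{-1}q^*+o_P(1)$. For pure noise, $q=q^*=1/2$. ∎

For pure noise and every sufficiently small $\tau>0$, the mean square error of the bootstrap about the excess error thus tends to a positive constant. By Proposition 2, those of cross-validation and the jackknife tend to zero. With only the significance tests to stop it, the rule predicts no better than a coin, while its bootstrap-corrected error tends to $0.184$.

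## VII. Some Remarks

The bootstrap failure above occurs even though screening and selection are repeated in every replication. Equation (2.4) shows why. A patient's selected variables drift toward his outcome at a rate proportional to $W/N_t$, and the total squared drift is fixed by the number of candidates. Resampling moves the overfitting onto the repeated patients without increasing this total. The correction is thereby scaled by $1/\|W\|=1/\sqrt2$ at small times on pure noise.

The results have four limitations.

- The candidates are independent, normal and irrelevant. Many weak real effects would need a further argument.
- We have not shown that $r_{\rm boot}(\tau)\ne r(\tau)$ for every distribution and every $\tau$. Proposition 3(i) reduces that comparison to equation (2.4).
- Proposition 2 covers every fixed time before the fit becomes perfect, but not the uncapped rule.
- We give no rate of convergence, and the error terms in the proof decrease only slowly with $p/n$.

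## APPENDIX

**Proof of Lemma 3.** Take an extended solution. For $\theta=(\gamma,\beta,\zeta)$, write
$$\Lambda\theta=z\gamma+\int\beta\,dX+G(\zeta).$$
By Girsanov's theorem, the law of $(\xi,G,X)$ has entropy at most $\frac12E\int u^2=T/2$ relative to that of $(\xi,G,B)$. So Lemma 1 and (3.1) hold with expectations. In particular $N_t\ge c$ and $|u_t|\le CW$, and hence $\|(1+W)\Lambda\theta\|\le C|\theta|$.

*Increments.* Let $s<t$. By (3.1) and the score equations at times $t$ and $s$,
$$c|\theta_t-\theta_s|^2\le E\,W\rho_s\,\Lambda(\theta_t-\theta_s)=\int_s^t\beta_t(v)\,E(W\rho_su_v)\,dv\le C\int_s^t|\beta_t|.\tag{A.1}$$
Since $\beta_s$ vanishes on $(s,t]$, the last integral is at most $\sqrt{t-s}\,|\theta_t-\theta_s|$. Therefore
$$|\theta_t-\theta_s|^2\le C(t-s),\qquad\int_s^t|\beta_t|\le C(t-s).\tag{A.2}$$
This gives the first half of (3.4), the continuity of $D_t$, and $\|u_t-u_s\|\le C\sqrt{t-s}$.

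For small $t-s$, the score equation at time $t$ then gives
$$c(t-s)\le E\,W\rho_s(X_t-X_s)=E\,W(\rho_s-\rho_t)(X_t-X_s)\le C\sqrt{t-s}\,|\theta_t-\theta_s| .$$
So $|\theta_t-\theta_s|^2\ge c(t-s)$, and (A.1) gives the second half of (3.4). Strong convexity gives $D_s-D_t\ge c|\theta_t-\theta_s|^2>0$.

*Uniqueness.* Take two extended solutions, possibly copies of each other, and mark the second by tildes. Construct them from the same $(\xi,B)$ and independent $G,\tilde G$. Each is an extended solution over $\mathcal K\oplus\tilde{\mathcal K}$, because the new directions are centered and independent of it. Put
$$\Delta=\theta_t-\tilde\theta_t,\qquad \epsilon_t=\|W(\rho_t-\tilde\rho_t)\|,\qquad A_t^2=\int_0^t\epsilon_s^2\,ds .$$
Then $\|u_s-\tilde u_s\|\le C\epsilon_s$. So $\|(\Lambda-\tilde\Lambda)\theta\|\le C|\theta|A_t$ whenever $\beta$ vanishes outside $[0,t]$.

By (3.1) and the two sets of score equations,
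$$c|\Delta|^2\le E\,W\big(\sigma(\tilde\Lambda\tilde\theta_t)-\sigma(\Lambda\tilde\theta_t)\big)\Lambda\Delta+E\,W\tilde\rho_t\,(\Lambda-\tilde\Lambda)\Delta\le CA_t|\Delta| .$$
Hence $|\Delta|\le CA_t$.

Let $g_w(t)$ be the $L^2$ norm of $\lambda_t-\tilde\lambda_t$ given $W=w$. We have
$$\lambda_t-\tilde\lambda_t=\tilde\Lambda\Delta+\int_0^t\beta_t(s)(u_s-\tilde u_s)\,ds,\qquad |u_s-\tilde u_s|\le CW\big(|\lambda_s-\tilde\lambda_s|+\epsilon_s\big).$$
Therefore
$$g_w(t)\le C(1+w)A_t+Cw\int_0^t|\beta_t(s)|\,g_w(s)\,ds .$$

By (A.2), $\int_0^t|\beta_t(s)|e^{-M(t-s)}ds\le C/M$ for all $M>0$. Take $M$ to be a large multiple of $1+w$. Multiply the inequality by $e^{-Mt}$, take suprema over earlier times, and absorb the integral term. This gives $g_w(t)\le e^{C(1+w)}A_t$.

All exponential moments of $W$ are finite, so $\epsilon_t^2\le E\,W^2g_W(t)^2\le CA_t^2$. Gronwall's inequality gives $A_t=0$, and so $\theta_t=\tilde\theta_t$. The equal vectors $\zeta_t$ and $\tilde\zeta_t$ lie in orthogonal spaces, so both are zero. ∎

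**Proof that $D_t\downarrow0$ in Proposition 1.** Let $h_2$ be the binary entropy function. Then $\ell(y,\lambda)=h_2(\sigma(\lambda))-(y-\sigma(\lambda))\lambda$. The score equation $E\,W\rho_t\lambda_t=0$ gives
$$D_t=E\,Wh_2(\sigma(\lambda_t))=E\,Wh_2(|\rho_t|).$$

Suppose $\tau_W<\infty$. Then $|\theta_t|\to\infty$ along a sequence of times. By (2.1) and $\|u_s\|=1$, we have $D_0\ge D_t\ge c|\gamma_t|-C|\beta_t|$, with constants not depending on $t$. So $|\beta_t|\to\infty$ along the sequence.

If $X$ were a Brownian motion independent of $\xi$, the event $\{|\lambda_t|\le M\}$ would have probability at most $M/|\beta_t|\to0$. The relative entropy stays below $\tau_W/2$, so its actual probability also tends to zero. Hence $D_t\to0$.

Suppose $\tau_W=\infty$. At time $t+h$, try the logit $\lambda_t+4N_t(X_{t+h}-X_t)$. Since $\sigma'\le1/4$ and $EW=1$,
$$D_{t+h}\le D_t-4N_t^2h+2N_t^2h+o(h).$$
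Thus $2\int_0^\infty N_t^2\,dt\le D_0$, and $N_t\to0$ along a sequence. Finally $h_2(v)\le2\sqrt v$ gives $D_t\le2\sqrt{N_t}$. ∎
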